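# Integrality ratio for Group Steiner Trees on grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang proved that the flow-based relaxation of the Group Steiner Tree problem has integrality ratio $\Theta(\log^2 k)$ on hierarchically well-separated trees, where $k$ is the number of groups. Together with Bartal, they asked what the ratio is on grid graphs. We show that from dimension three on, grids are worse than trees by a power of the logarithm. For every fixed $d\ge 3$, the $d$-dimensional grid with $n$ vertices and unit edge weights has instances with $k\le n$ groups and integrality ratio
$$\Omega\left(\frac{\log^{5/2} n}{(\log\log n)^{3/2}}\right).$$
The same bound holds for point sets in three-dimensional Euclidean space.

For the two-dimensional grid we obtain a partial answer. The ratio is $\Omega(\log^2 n)$, and fractional solutions that are constant along every row and every column can be rounded with a loss of $O(\log n\log k)$. The exact order in two dimensions remains open.

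**Keywords and phrases.** Group Steiner Tree, flow-based relaxation, integrality ratio, grid graphs, percolation on trees.

## 1 Introduction

The Group-Steiner-Tree problem asks for a cheapest tree that meets each of several given sets of vertices. When the input graph is a tree, the integrality ratio of its standard relaxation is about log squared. We show that the ratio is substantially larger on the ordinary three-dimensional grid, with all edge weights equal.

**(a). The problem and its relaxation.** The input is an undirected edge-weighted graph on $n$ vertices, a root $r$, and vertex sets $g_1,\dots,g_k$, called groups. A solution is a tree that contains $r$ and a vertex of every group. The flow-based relaxation buys fractional edge capacities that allow each group, on its own, to send one unit of flow to $r$.

Garg, Konjevod and Ravi [GKR00] showed that the integrality ratio on trees is $O(\log n\log k)$. Halperin et al. [HKK+07] showed that it is $\Theta(\log^2 k)$ on the hierarchically well-separated trees (HSTs) of Bartal [Bar96]. In terms of $n$, their lower bound is $\Omega(\log^2 n/(\log\log n)^2)$. Embedding into trees [FRT04] extends the upper bounds to all graphs at the cost of a factor $O(\log n)$, which gives $O(\log^3 n)$ when $k\le n$. The published lower bounds for undirected graphs stop at log squared. For Directed-Steiner-Tree, in contrast, the ratio is polynomial in $n$ [LL22].

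No polynomial-time algorithm approximates Group-Steiner-Tree within $\log^{2-\epsilon}k$, unless NP has quasi-polynomial Las Vegas algorithms [HK03]. Recent algorithms for general graphs approach this limit. Chen and Zhu [CZ26] obtained ratio $O(\log^{1+\epsilon}n\log k)$, Hajiaghayi and Yun [HY26] obtained $O(\log n\log k)$, and Belgi and Nutov [BN26] obtained $O(\log^2 k)$. These guarantees are relative to the integral optimum, and do not bound the integrality ratio.

**(b). Grids.** The paper [HKK+07] ends with a question, formulated with Bartal, about the integrality ratio on a grid, with the two-dimensional grid as the suggested case. Its authors suspected that grids are at least as bad as HSTs.

Our main result (Theorem 2.8 and Section 2.4) is that in every fixed dimension $d\ge3$ they are strictly worse. The unit-weight grid has instances with $k\le n$ and integrality ratio $\Omega(\log^{5/2}n/(\log\log n)^{3/2})$. On these grids, therefore, about a square root of the logarithmic loss of tree embeddings is unavoidable for any rounding of this relaxation. The worst-case ratio of the relaxation on them also exceeds the guarantees of the algorithms above.

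We do not settle the two-dimensional case. We confirm the suspicion of [HKK+07] there, with a lower bound of $\Omega(\log^2 n)$ (Theorem 3.1). We also prove an $O(\log n\log k)$ rounding bound for fractional solutions that are constant along rows and columns (Theorem 3.2). These are the planar counterparts of the fractional solution in our three-dimensional instance.

Several ingredients come from earlier work. The rule of keeping two children out of four is due to Feige, and is described in [HKK+07]. Our analysis of it is a cutset bound in the spirit of Lyons' work on tree percolation [Lyo92]. The last step of the lower bound is the usual Set-Cover argument, as in [HKK+07]. The fact that a short curve is nearly straight at most scales goes back to Jones [Jon90]. Gluing copies of a space at all scales is a device of Laakso [Laa00], and our way of changing copies by moving in the base resembles the geometry of the Heisenberg group. The planar results are related to Buffon's needle problem for Cantor sets [Mat90, PS02].

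**Organization.** Section 2 proves the lower bound in dimension three and higher. Section 3 treats the two-dimensional grid, and Section 4 discusses what remains open.

## 2 A lower bound on the integrality ratio in three dimensions

We first construct one random group in $\mathbb Z^3$ and outline the analysis (Section 2.1). We then give cheap capacities that serve this group (Section 2.2), and show that a short tour is unlikely to meet it (Section 2.3). The theorem follows by taking many independent groups. Section 2.4 contains two extensions.

### 2.1 The relaxation and the instance

Write $[m]=\{0,\dots,m-1\}$. The $d$-dimensional grid has vertex set $[m]^d$, with unit-weight edges between points at $\ell_1$-distance one. Let $\partial S$ denote the set of edges leaving $S$. By the max-flow min-cut theorem, the relaxation is

$$\begin{array}{lll}\text{Minimize}&\sum_e x_e\\ &\sum_{e\in\partial S}x_e\ge1&\text{for every } S\ni r \text{ that misses some group,}\\ &0\le x_e\le 1&\text{for every edge } e.\end{array}\tag{1}$$

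**Parameters and notation.** Let $D$ be a sufficiently large even integer, and set
$$H=D^2,\qquad P=H,\qquad M=H^3,\qquad R=H^5,\qquad B=H^8 .$$
Let $\ell_i=B^{H+1-i}$ for $0\le i\le H+1$. Put $L=\ell_0$ and $\mu_i=\ell_i/H^2$.

A *base point* is a point $p=(p_1,p_2)\in[L]^2$. There are $H$ levels, and the two coordinates exchange roles from each level to the next. For $1\le i\le H$ and any $p\in\mathbb R^2$, put
$$(a_i(p),b_i(p))=\begin{cases}(p_1,p_2)& i\text{ odd},\\ (p_2,p_1)& i\text{ even}.\end{cases}$$
The level-$i$ *digits* of a base point are $\alpha_i=\lfloor a_i/\ell_i\rfloor\bmod B$ and $\beta_i=\lfloor b_i/\ell_i\rfloor\bmod B$. Fixing the digits of levels $1,\dots,i$ defines a *level-$i$ square*, of side $\ell_i$. The level-$i$ *row* and *slope* of $p$ are
$$\rho_i=\lfloor\beta_i/M\rfloor\in[B/M],\qquad s_i=(-1)^{\lfloor\alpha_i/P\rfloor+\rho_i}.$$
For a uniformly random base point, $s_1,\dots,s_H$ are independent uniform signs.

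**States and terminals.** A *state* is a pair $v=(p,\theta)$, where $p$ is a base point and $\theta\in\mathbb Z^H$. We place it at the grid point
$$\Phi(v)=\Big(Dp_1,\;Dp_2,\;\sum_{i=1}^H h_i(v)\Big),\qquad h_i(v)=\ell_i\theta_i+s_i\cdot\big((b_i\bmod\ell_i)-\ell_i/2\big).$$
Write $|vv'|=\|\Phi(v)-\Phi(v')\|_1$.

A base point is *good* if the following hold for every level $i$.

- **(G1)** Both $p_1\bmod\ell_i$ and $p_2\bmod\ell_i$ lie in $[\mu_i,\ell_i-\mu_i)$.
- **(G2)** $\beta_i\bmod M$ lies in $[P,M-P)$.
- **(G3)** The sum of $s_j$ over odd $j\le i$, and the sum over even $j\le i$, both have absolute value at most $2D$.

A *terminal* is a state with $p$ good and $\theta\in[R]^H$.

**Proposition 2.1.** *At least half of the base points are good.*

*Proof.* For a random base point, (G1) fails at some level with probability at most $4/H$, and (G2) with probability at most $2PH/M=2/H$. By Kolmogorov's maximal inequality, (G3) fails with probability at most $2\cdot(H/2)/(2D)^2=1/4$. □

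A *level-$i$ plate* is the set of terminals with a given level-$i$ square and given $\theta_1,\dots,\theta_i$. All terminals form one level-0 plate. Two terminals *split at level $i$* if they lie in the same level-$(i-1)$ plate but in different level-$i$ plates.

**Proposition 2.2.** *Suppose that terminals $v,v'$ split at level $i$. Then $|vv'|\ge\mu_i$ and $|h_i(v)-h_i(v')|\le3|vv'|$. If their level-$i$ rows differ, then $|vv'|\ge P\ell_i$.*

*Proof.* Let $p,p'$ be the base points and let $\delta=|vv'|$. For $j<i$ we have $h_j(v)-h_j(v')=s_j\,b_j(p-p')$. By (G3), the sum of these differences has absolute value at most $2D\|p-p'\|_1$. The levels $j>i$ contribute at most $\sum_{j>i}R\ell_j\le\mu_i$. Therefore
$$|h_i(v)-h_i(v')|\le 2\delta+\mu_i.\tag{2}$$

If the level-$i$ squares differ, then $\delta\ge\mu_i$ by (G1). Otherwise the values of $\theta_i$ differ, so the left side of (2) is at least $\ell_i-\delta$. This gives $3\delta\ge\ell_i-\mu_i\ge3\mu_i$. In both cases $\delta\ge\mu_i$, and (2) yields the second claim. The last claim follows from (G2). □

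In particular $\Phi$ is injective on terminals, and we identify a terminal with its position.

**The random group.** The level-$i$ *label* of a state is the triple
$$\big(\alpha_i\bmod 4,\ \ \rho_i,\ \ \theta_i\bmod (M/2)\big).$$
Regard the strings over $[4]$ of length at most $H$ as a tree. Form a random subtree $F$ by keeping the root and, independently at every kept internal node, a uniformly random pair of its four children. Independently, choose uniform values $\bar\rho_i\in[B/M]$ and $\bar\theta_i\in[M/2]$ for every level $i$.

A sequence of labels for levels $1,\dots,j$ is *accepted* if its first components form a string in $F$, and its other components are $(\bar\rho_i,\bar\theta_i)$ for all $i\le j$. A fixed sequence is accepted with probability $2^{-j}(2/B)^j=B^{-j}$.

Let $\Gamma$ be the set of states in $[L]^2\times[R]^H$ whose full label sequence is accepted. Its size is always $L^2R^HB^{-H}$. The random group consists of the terminals in $\Gamma$.

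**Overview of the analysis.** Each plate is replaced, at the next level, by a thin stack of smaller plates. These are tilted by $\pm1/D$ relative to their parent, and they line up into ramps. Neighboring strips of ramps have opposite tilts. A walk along a strip passes quickly through all residues of $\theta_i$. A straight walk across the strips goes up and down, and sees few residues.

The fractional solution buys two families of long lines, and the same two families serve all levels. The $H$ tilts add up like a random walk, so an average line has length only $O(DL)$. The flow of a group turns by a right angle at each level, so that it always follows a ramp.

A tour cannot follow the ramps of all levels, because the ramps of consecutive levels are perpendicular. Where the tour is nearly straight, it crosses the strips of at least one of the two levels. To see many residues there, it must either bend or jump between plates. We bound the total bending by orthogonality, and we charge each jump to a single level.

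This gives $H/2$ cheap cutsets in the tree of label sequences visited by the tour. It follows that a tour of length $DL$ meets the group with probability $O(D/H^2)=O(H^{-3/2})$. Having to cover all $k$ groups costs a further factor of $\log k$.

### 2.2 The fractional solution

For $\beta\in[B]$, let $Z(\beta)=\beta\bmod M$ if $\lfloor\beta/M\rfloor$ is even, and $Z(\beta)=M-1-(\beta\bmod M)$ otherwise. Put
$$\tau_i(p)=(-1)^{\lfloor\alpha_i/P\rfloor}Z(\beta_i).$$
Note that $\tau_i$ depends only on the level-$i$ digits.

Fix a direction $\eta\in\{1,2\}$, and call level $i$ *parallel* to it if $b_i$ is the coordinate $p_\eta$. The *index* of a state in this direction is the vector $c\in\mathbb Z^H$ given by
$$c_i=\begin{cases}\theta_i-\tau_i(p)&\text{if level } i\text{ is parallel to }\eta,\\ \theta_i&\text{otherwise.}\end{cases}$$
A *line* in direction $\eta$ consists of the $L$ states with a given index and a given value of $p_{3-\eta}$, ordered by $p_\eta$. Every state lies on exactly one line in each direction. The length of a line is the sum of $|vv'|$ over its consecutive states.

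**Proposition 2.3.** *The $L$ lines with a given direction and index have average length at most $2DL$.*

*Proof.* Let $v,v'$ be consecutive on a line, with slopes $s_i,s_i'$. We claim that $h_i(v')-h_i(v)=s_i$ for every parallel level $i$. This is immediate within a level-$i$ square.

Otherwise $\beta_i$ increases by one modulo $B$. Since $B/M$ is even, the definition of $Z$ shows that $\tau_i$, and hence $\theta_i$, increases by $(s_i+s_i')/2$. Thus
$$h_i(v')-h_i(v)=\ell_i\frac{s_i+s_i'}2-s_i'\frac{\ell_i}2-s_i\Big(\frac{\ell_i}2-1\Big)=s_i .$$

For a non-parallel level, $h_i$ changes only when the new value of $p_\eta$ is a multiple of $P\ell_i$, and then by at most $\ell_i$. Summing over all base points, the total length of the $L$ lines is at most
$$L^2\Big(D+\mathbb E_p\Big|\sum_{i\text{ parallel}}s_i\Big|+\frac H{2P}\Big)\le L^2\Big(D+\sqrt{H/2}+\frac12\Big)\le2DL^2 .\qquad\square$$

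**Lemma 2.4.** *Let $r=(0,0,z)$ be a grid point with $|z|\le L$. There are nonnegative capacities of total cost at most $256DL$ that, for every outcome of $\Gamma$, support a flow in which each $v\in\Gamma$ sends $1/|\Gamma|$ units from $\Phi(v)$ to $r$.*

*Proof.* Call a line *admissible* if every coordinate of its index lies in $[-HM,R+HM)$. There are $R^H(1+2/H)^H\le8R^H$ such indices.

To each admissible line associate a walk that starts at $r$ and visits the states of the line in order, along shortest paths. Call these shortest paths the *pieces* of the walk. All states on the line satisfy $|\sum_ih_i|\le4R\ell_1\le L$, so the first piece has length at most $2DL$.

Install capacity $\kappa=4/(LR^H)$ along every piece, adding capacities where pieces overlap. By Proposition 2.3, the cost is at most $\kappa\cdot16LR^H\cdot4DL=256DL$.

*The route.* Fix $\Gamma$. We describe the flow by a random route, which starts at a uniform state $v_H\in\Gamma$ and has legs $H,H-1,\dots,1$. Leg $i$ starts at $v_i$ and follows the line $\mathcal L_i$ through $v_i$ along which $b_i$ varies.

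For $i\ge2$, draw a fresh value of $b_i\bmod\ell_{i-1}$, uniformly among those with $\rho_i\ne\bar\rho_i$. The leg ends at the corresponding state $v_{i-1}$ over the same level-$(i-1)$ square. Leg 1 follows the walk of $\mathcal L_1$ back to $r$.

Each leg $i\ge2$ changes each $\theta_j$ by less than $M$, and $|\tau_j|<M$. Hence all the lines $\mathcal L_i$ are admissible. It remains to show that each piece is traversed at most $\kappa$ times in expectation.

*A line can serve only one leg number.* Suppose that legs $i<i'$ have the same direction, so that $i'\ge i+2$. The coordinate held fixed in this direction is $a_i=b_{i+1}$, and it determines $\rho_{i+1}$. On leg $i$ we have $\rho_{i+1}\ne\bar\rho_{i+1}$. Leg $i'$ stays over the level-$(i+1)$ square of $v_H$, where $\rho_{i+1}=\bar\rho_{i+1}$. So no line is a possible value of both $\mathcal L_i$ and $\mathcal L_{i'}$.

*The load of one leg.* Leg $i$ visits only states over the level-$(i-1)$ square of $v_H$. It therefore suffices to show, for every line $\mathcal L$ and every level-$(i-1)$ square $Q$, that
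$$\Pr[\mathcal L_i=\mathcal L\text{ and } v_H\text{ lies over }Q]\le\kappa.\tag{3}$$

Let $\alpha_j$, $\beta_j=M\bar\rho_j+\xi_j$ and $\theta_j$ refer to $v_H$. Each $\xi_j$ is uniform in $[M]$, and each $\theta_j$ is uniform among $2R/M$ values in one residue class modulo $M/2$. These variables, the vector $(\alpha_j)_j$, the base point of $v_H$ modulo $\ell_H$, and the fresh values are mutually independent. The event in (3) prescribes the following quantities.

- The digits $\alpha_1,\dots,\alpha_i$. They take the prescribed values with probability at most $(2/B)^i$.
- The pairs $(\xi_j,\theta_j)$ for $j<i$, which the earlier legs leave unchanged. This has probability at most $(2R)^{-(i-1)}$.
- The value of $a_i\bmod\ell_i$ at $v_i$. It is the fresh value of leg $i+1$ if $i<H$, and is uniform if $i=H$. This has probability at most $2/\ell_i$.
- The coordinates $c_j$, $j\ge i$, of the index of $\mathcal L_i$.

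For the last item, condition on everything except the pairs $(\xi_j,\theta_j)$ with $j\ge i$. The legs before leg $j$ do not affect level $j$. Leg $j$ preserves $\theta_j-\tau_j$, and if $j>i$ it overwrites the digit $\beta_j$. At the end of this leg and of all later ones, the level-$j$ digits depend only on $\alpha_j$ and on fresh values.

Consequently $c_j=\theta_j\pm\xi_j+\text{const}$, where the conditioning fixes the sign and the constant. A given value of $c_j$ arises from at most two pairs $(\xi_j,\theta_j)$, so it has probability at most $1/R$, independently for different $j$. The probability in (3) is thus at most
$$(2/B)^i\,(2R)^{-(i-1)}\,(2/\ell_i)\,R^{-(H-i+1)}=\frac4{B^i\ell_iR^H}=\kappa .\qquad\square$$

### 2.3 The integral solution

The following lemma is the core of the lower bound. It places no restriction on how the tour moves between terminals.

**Lemma 2.5.** *Let $v_0,\dots,v_N$ be a fixed sequence of distinct terminals, and let $\Lambda=\sum_{q<N}|v_qv_{q+1}|$. Then*
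$$\Pr\big[\Gamma\cap\{v_0,\dots,v_N\}\ne\emptyset\big]\le\frac{2080\,(\Lambda+M\ell_1)}{H^2L}.$$

#### 2.3.1 Bounding the probability of meeting $F$

**Proposition 2.6.** *Let $A\subseteq[4]^H$, and let $\mathcal M$ be a set of strings over $[4]$, called marked. If every string in $A$ has at least $t\ge1$ marked prefixes, then*
$$\Pr[F\cap A\ne\emptyset]\le\frac{10}{t^2}\sum_{u\in\mathcal M}2^{-|u|}.$$

*Proof.* For a node $u$, let $\pi_u$ be the probability that $F$ contains a leaf of $A$ in the subtree of $u$, given that $u\in F$. Let $W_u=\sum 2^{|u|-|u'|}$, summed over the marked nodes $u'$ of that subtree, including $u$. Put $\psi(y)=y+y^2/6$.

If the children of $u$ have probabilities $\pi_1,\dots,\pi_4$, then $\pi_u=\frac12\sum_i\pi_i-\frac16\sum_{i<j}\pi_i\pi_j$. Hence
$$\frac12\sum_i\psi(\pi_i)=\pi_u+\frac1{12}\Big(\sum_i\pi_i\Big)^2\ge\psi(\pi_u)+\frac{\pi_u^2}6 .\tag{4}$$

We prove the following by induction from the leaves, for all integers $t\ge0$. If every downward path from $u$ to a leaf of $A$ contains at least $t$ marked nodes, then $t^2\psi(\pi_u)\le10W_u$. The proposition is the case of the root.

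The statement is clear if $t=0$ or $\pi_u=0$. In the remaining case for a leaf, $t=1$ and $W_u=1$, so it holds as well. For an unmarked internal node it follows from (4), since $W_u$ is half the sum of the children's values.

For a marked internal node, apply the hypothesis with $t-1$ to the children, and put $y=(t-1)\pi_u$. By (4),
$$10W_u\ge10+(t-1)^2\psi(\pi_u)+y^2/6 .$$
Also $(2t-1)\psi(\pi_u)\le\frac76(2y+1)\le10+y^2/6$, where the last step is the inequality $(y-7)^2+4\ge0$. Together these give $10W_u\ge t^2\psi(\pi_u)$. □

#### 2.3.2 Marking the labels of a short tour

By a *prefix* of a terminal we mean a prefix of its label sequence.

**Lemma 2.7.** *In the setting of Lemma 2.5, there is a set $\mathcal M$ of label sequences that contains at least $H/2$ prefixes of every $v_q$ and satisfies*
$$\sum_{u\in\mathcal M}\ell_{|u|}\le52(\Lambda+M\ell_1).$$

*Proof.* Visit $v_0$ at time 0, and let the *step* from $v_q$ to $v_{q+1}$ take time $|v_qv_{q+1}|$. Let $\Lambda'\le\Lambda+M\ell_1$ be the least multiple of $M\ell_1$ that exceeds $\Lambda$. Let $\gamma:[0,\Lambda']\to\mathbb R^2$ interpolate the base points linearly, and stay constant after time $\Lambda$. Then $\|\gamma'\|_1\le1/D$.

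For $1\le i\le H+1$, divide $[0,\Lambda')$ into half-open *level-$i$ blocks* of length $M\ell_i$. Let $\gamma_i$ agree with $\gamma$ at the endpoints of these blocks and be linear on each of them. Its derivative $f_i$ is the average of $\gamma'$ over each block.

The partitions are nested, so the functions $f_{i+2}-f_i$ for $i=1,3,\dots,H-1$ are orthogonal in $L^2$. Their squared norms sum to at most $\int\|\gamma'\|_2^2\le\Lambda'/D^2$. By the Cauchy–Schwarz inequality,
$$\sum_{i\text{ odd}}\int_0^{\Lambda'}\|f_{i+2}-f_i\|_1\le\sqrt2\cdot\sqrt{\frac{H\Lambda'}2}\cdot\frac{\sqrt{\Lambda'}}D=\Lambda'.\tag{5}$$

*The marks.* Consider an odd $i<H$ and a level-$i$ block $I$. Let $w$ be the value of $f_i$ on $I$. Since levels $i$ and $i+1$ exchange the coordinates, we can choose $j\in\{i,i+1\}$ and $\lambda\in[-1,1]$ such that
$$b_j(w)=\lambda\, a_j(w).$$
Put into $\mathcal M$ the length-$j$ prefix of every terminal visited during $I$. Doing this for all odd $i$ and all $I$ gives every terminal $H/2$ marked prefixes.

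To count the marks, divide the terminals visited during $I$ into *runs*. A run is a maximal sequence of consecutive terminals that are visited in the same level-$j$ block, lie in the same level-$(j-1)$ plate, and have the same row $\rho_j$. We call $j$ the level of the run. The number of length-$j$ prefixes in a run is at most four times the number of values of $\theta_j$ in it.

*One run.* Let $X$ be the total length of the steps inside the run that split at level $j$. Let $Y$ be the integral of $\|f_{i+2}-f_i\|_1$ between its first and last visits. We claim that its prefixes contribute at most
$$4\,(2P\ell_j+Y+6X)\tag{6}$$
to the sum in the lemma.

All terminals of the run have slope $s_j=\sigma(a_j)$, where $\sigma(a)=(-1)^{\rho_j+\lfloor a/(P\ell_j)\rfloor}$ for real $a$. Put $\bar a(t)=a_j(\gamma_{i+2}(t))$ and $\bar b(t)=b_j(\gamma_{i+2}(t))$, and define
$$U(t)=\int_0^t\sigma(\bar a)\,\bar b' .$$
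For two visiting times $t<t'$ in the run,
$$U(t')-U(t)=\lambda\int_{\bar a(t)}^{\bar a(t')}\sigma(a)\,da+\int_t^{t'}\sigma(\bar a)\,(\bar b'-\lambda\bar a').$$
The integral of $\sigma$ over any interval has absolute value at most $P\ell_j$. By the choice of $\lambda$, we have $|\bar b'-\lambda\bar a'|\le\|f_{i+2}-f_i\|_1$ on $I$. Thus
$$|U(t')-U(t)|\le P\ell_j+Y.\tag{7}$$

We next compare $U$ with $h_j$. Since $i+2\ge j+1$, we have $\|\gamma_{i+2}(t)-\gamma(t)\|_1\le M\ell_{j+1}<\mu_j$ at all times. For a terminal $v=(p,\theta)$ of the run, visited at time $t$, put
$$\bar h(v)=h_j(v)+s_j\cdot\big(\bar b(t)-b_j(p)\big).$$
Then $|\bar h(v)-h_j(v)|\le\mu_j$ and $|\bar h(v)-\ell_j\theta_j|\le\ell_j$. There are two kinds of steps inside the run.

*Case 1: The step stays in one level-$j$ plate.* By (G1), $\bar a$ does not reach a multiple of $\ell_j$ during the step, and $\sigma(\bar a)$ equals the slope $s_j$ of the plate throughout. So $U$ and $\bar h$ change by exactly the same amount, namely $s_j$ times the change in $\bar b$.

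*Case 2: The step splits at level $j$.* Let $\delta$ be its length. By Proposition 2.2, $\bar h$ changes by at most $3\delta+2\mu_j\le5\delta$. Also $U$ changes by at most $\delta$.

By (7), any two values of $\bar h$ in the run therefore differ by at most $P\ell_j+Y+6X$. Hence $\theta_j$ takes at most $P+3+(Y+6X)/\ell_j$ values, which proves (6).

*Summing over the runs.* For a fixed odd $i$, the runs occupy disjoint time intervals, so (5) gives $\sum Y\le\Lambda'$. A step splits at no more than one level, so $\sum X\le\Lambda$.

It remains to bound $\sum P\ell_j$. At most $\Lambda'/(M\ell_j)$ runs of level $j$ begin with the first terminal of a level-$j$ block. Over all levels, these contribute at most $HP\Lambda'/M\le\Lambda'$.

Charge every other run to the step that enters it. If the run has level $j$, this step splits at some level $j'\le j$, and it changes the row if $j'=j$. A step is charged at most once per level. By Proposition 2.2, a step of length $\delta$ that splits at level $j'$ receives a total charge of at most
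$$\delta+\sum_{j>j'}P\ell_j\le\delta+\mu_{j'}\le2\delta .$$
Thus $\sum P\ell_j\le3\Lambda'$, and the quantities (6) sum to at most $4(6+1+6)\Lambda'=52\Lambda'$. □

*Proof of Lemma 2.5.* Take $\mathcal M$ from Lemma 2.7, and condition on all $\bar\rho_i$ and $\bar\theta_i$. Keep only the terminals and marked prefixes that agree with these values, and replace each of them by the string of its first components. Proposition 2.6 applies to these strings with $t=H/2$.

A marked prefix of length $j$ is kept with probability $(2/B)^j$. Averaging, the probability of meeting $\Gamma$ is at most
$$\frac{40}{H^2}\sum_{u\in\mathcal M}B^{-|u|}=\frac{40}{H^2L}\sum_{u\in\mathcal M}\ell_{|u|}\le\frac{2080(\Lambda+M\ell_1)}{H^2L}.\qquad\square$$

#### 2.3.3 Bounding the weight of an integral solution

Put the root at the origin. Take $H^2$ copies of the set of terminals, where copy $\nu\in[H^2]$ is translated by $(0,0,\nu L/H^2)$. The third coordinates in one copy span at most $2R\ell_1=2L/H^3$. Hence different copies are at distance at least $M\ell_1=L/H^5$.

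To form a group, switch on each copy independently with probability $1/2$. In each copy that is on, take the terminals of an independent sample of $\Gamma$. The instance has $k=L^2$ independent groups of this kind. Note that $\log k=\Theta(H\log H)$.

*The fractional value.* Translate the capacities of Lemma 2.4 to each copy, choosing $z$ so that they lead to the origin. Let $\hat x$ be eight times the average of these capacities. It costs at most $2048DL$.

For a given group, let $\phi_\nu$ be the fraction of the $\nu$-th sample of $\Gamma$ that consists of terminals, with $\phi_\nu=0$ if the copy is off. The group can send $8H^{-2}\sum_\nu\phi_\nu$ units to the root. Every state of $[L]^2\times[R]^H$ is equally likely to lie in $\Gamma$, and $|\Gamma|$ is constant. So Proposition 2.1 gives $\mathbb E\phi_\nu\ge1/4$.

The $\phi_\nu$ are independent and lie in $[0,1]$. By Hoeffding's inequality, the flow is less than one with probability at most $e^{-H^2/32}=o(1/k)$. With probability $1-o(1)$, therefore, $\min\{1,\hat x\}$ is feasible for (1).

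*The integral value.* Let $C=H^2L\ln k/25000$. Fix a tree $T$ in $\mathbb Z^3$ that contains the root and has at most $C$ edges. Let $q_\nu$ be the probability that $T$ meets the group in copy $\nu$, given that this copy is on.

List the terminals of $T$ in depth-first order, which gives a sequence of length at most $2C$. Cut the sequence wherever it changes copies, and apply Lemma 2.5 to each part. Each removed step has length at least $M\ell_1$, and pays the additive term of the next part. Therefore
$$\sum_\nu q_\nu\le\frac{2080(2C+M\ell_1)}{H^2L}\le\frac14\ln k .$$
So $T$ misses a given group with probability $\prod_\nu(1-q_\nu/2)\ge e^{-\sum_\nu q_\nu}\ge k^{-1/4}$. It meets all the groups with probability at most $\exp(-k^{3/4})=\exp(-L^{3/2})$.

A tree is determined by a walk that traverses it, so there are at most $7^{2C}$ choices of $T$. Since $C=o(L^{3/2})$, with probability $1-o(1)$ none of them is feasible.

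We obtain an instance with integrality ratio at least $C/(2048DL)=\Omega(H^{3/2}\log k)$. Its terminals and capacities lie in $[0,DL]^2\times[-L,2L]$, so it fits in $[m]^3$ whenever $m>DL$. Given $m$, choose the largest even $D$ with this property. Then $k\le m^2$, $\log k=\Theta(\log m)$ and $H=\Theta(\log m/\log\log m)$. We have proved:

**Theorem 2.8.** *For every sufficiently large $m$, the three-dimensional unit-weight grid on $n=m^3$ vertices has a* Group-Steiner-Tree *instance with $k\le n$ groups on which the relaxation (1) has integrality ratio*
$$\Omega\left(\frac{\log^{5/2}n}{(\log\log n)^{3/2}}\right).$$
*In terms of $k$, the ratio is $\Omega(\log^{5/2}k/(\log\log k)^{3/2})$.*

### 2.4 Integrality ratio in higher dimensions and in Euclidean space

For fixed $d>3$, place the instance in a three-dimensional face of $[m]^d$. The fractional solution remains feasible. Projecting an integral solution onto the face keeps it connected and feasible, and does not increase its weight. So the bound of Theorem 2.8 holds in every fixed dimension $d\ge3$.

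Now consider the complete graph on $[m]^3$ with Euclidean edge weights. The fractional solution has the same cost as before. Each edge of an integral solution can be replaced by a grid path that is at most $\sqrt3$ times longer. So the bound also holds for $n$ points in Euclidean three-space.

## 3 The two-dimensional grid

### 3.1 A log-squared lower bound

Proposition 2.6 gives a short proof that the planar grid is at least as bad as HSTs.

**Theorem 3.1.** *For every sufficiently large $m$, the two-dimensional unit-weight grid on $n=m^2$ vertices has an instance with $k\le n$ groups and integrality ratio $\Omega(\log^2n)$.*

*Proof.* In this proof let $L=8^H$ and $\ell_i=8^{H-i}$. The terminals are the points $\sum_{i=1}^H\ell_i\,(\alpha_i,\rho_i)$ with $\alpha_i,\rho_i\in[4]$. The random group consists of those with $(\alpha_i)_i\in F$ and $(\rho_i)_i=\bar\rho$, where $\bar\rho\in[4]^H$ is uniform.

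Represent each prefix by its partial sum. Join every prefix of length $i$ to its parent by a shortest path of capacity $2^{-i}$. This supports a unit flow from the group to the origin, and costs at most $\sum_i16^i\cdot2^{-i}\cdot6\ell_i=6HL$.

Two terminals that first differ at level $i$ are at distance at least $\ell_i/2$. Given a sequence of terminals of length $\Lambda$, mark all their nonempty prefixes. A step of length $\delta$ adds at most $4\delta$ to $\sum_u\ell_{|u|}$, so this sum is at most $4(\Lambda+L)$. Condition on $\bar\rho$, apply Proposition 2.6 with $t=H$, and average. The sequence meets the group with probability at most $40(\Lambda+L)/(H^2L)$.

Take $H^2$ copies, translated by $2L\nu$ for $\nu\in[H]^2$. They are at mutual distance at least $L$, and each can be joined to the origin at cost at most $4HL$. Form $k=L^2$ groups and average the capacities as in Section 2.3.3, where now $\phi_\nu=1$ for every copy that is on.

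The argument given there yields fractional value $O(HL)$ and integral value $\Omega(H^2L\log k)$. The ratio is $\Omega(H^2)$, and the instance fits in a grid of side $2HL$. Take the largest $H$ with $2HL\le m$. □

### 3.2 Improved rounding for certain fractional solutions

The capacities of Section 2.2 consist of two families of lines, each line having constant capacity. In the planar grid, rows and columns of constant capacity cannot give more than a log-squared ratio.

We use the following projection estimate (see [Mat90] and [Mat95, Chapter 9]). Let $\omega$ be a compactly supported probability measure in the plane with finite energy $I(\omega)=\iint\|z-z'\|_2^{-1}\,d\omega(z)\,d\omega(z')$. Then the projection of its support in a uniformly random direction has expected length $\Omega(1/I(\omega))$.

**Theorem 3.2.** *Let $x$ be feasible for (1) on the two-dimensional unit-weight grid with $n$ vertices and $k\ge2$ groups. Suppose that $x$ is constant on the edges of each row, and on the edges of each column. Then there is an integral solution of weight $O(\log n\log k)\sum_ex_e$.*

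*Proof.* Let $n=m^2$, and let $y_i$ and $y'_j$ be the capacities of row $i$ and column $j$. Discard the groups that contain $r$, and assume that some group remains. The capacities of the row and the column of $r$ then sum to at least $1/2$. We may therefore add $1/m$ to all capacities, at a constant-factor increase in cost. With $S=\sum_iy_i+\sum_jy_j'$, the cost is $\Theta(mS)$.

Tile a rectangle by cells in grid order, giving the cell of vertex $(i,j)$ height $y_i$ and width $y_j'$. Almost every straight line meets at most $2m$ cells, and their vertices form a path in the grid. Buying this path and joining it to $r$ costs $O(m)$.

Fix a group and a unit flow from $r$ to it. Spread the amount absorbed at each vertex uniformly over its cell, obtaining a probability measure $\omega$. Every rectangular block of cells has mass at most its perimeter. Indeed, if the block avoids $r$, its perimeter bounds the capacity of its cut. If it contains $r$, its perimeter is at least one. In particular, $\omega$ has density at most $4m$.

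Consider an axis-parallel square of side $t$. Divide the columns that it meets into the first, the last, and those in between, and do the same for the rows. This gives at most nine blocks. A block of width $a$ and height $b$ contributes mass at most
$$2(a+b)\min\{1,t/a\}\min\{1,t/b\}\le4t$$
to the square. Hence every disc of radius $t$ has mass $O(\min\{mt^2,t,1\})$. Integrating against $t^{-2}\,dt$ gives $I(\omega)=O(\log m)$.

The rectangle lies in a disc of diameter $S$. By the projection estimate, a random line through this disc meets a cell of the group with probability $\Omega(1/(S\log m))$. Thus $O(S\log m\log k)$ independent lines cover all groups with positive probability, at total cost $O(mS\log m\log k)$. □

## 4 Discussion

The integrality ratio on unit-weight grids of fixed dimension at least three exceeds the ratio on trees by a factor of at least $\log^{1/2-o(1)}n$. We have not proved a matching upper bound. The $\log\log n$ factors in Theorem 2.8 arise because consecutive levels differ in scale by a power of $H$, and we do not know whether they can be removed.

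The two-dimensional case of the question in [HKK+07] remains open. Our construction uses the third coordinate to keep many sheets apart over the same base square, while ramps connect them. We see no substitute for this in the plane. Theorem 3.2 leads us to suspect that the ratio there is $\log^{2+o(1)}n$ for $k\le n$. To prove it along the same lines, one would need an analogue of random straight lines for arbitrary planar capacities.
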